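# On the pointwise mean squared error of multidimensional wavelet thresholding for arbitrary coefficient profiles and dependent noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate $f(\mathbf x_0)$ from dependent estimators of the terms of its wavelet expansion, by soft thresholding with data-driven thresholds. The noise is jointly sub-Gaussian, or Gaussian with an unknown covariance, with known upper bounds on its levels and up to a remainder that enters the result additively. For every absolutely convergent expansion, we bound the pointwise mean squared error by an explicit functional of its terms. In the corresponding sequence models, no estimator with a polynomially smaller risk at zero improves the order of this bound uniformly over rearranged and shrunken versions of the signal. For positive smoothness, the bound gives the rate of Chesneau and Navarro (2017) under their assumptions. In a hyperbolic basis with $d\ge3$, adaptation to all coefficient profiles costs a factor of exact order $(\ln n)^{d/2}$ under Gaussian noise and $(\ln n)^{d/2}(\ln\ln n)^{1/2}$ under jointly sub-Gaussian noise, while the best fixed term-by-term rule pays $(\ln n)^d$. The Gaussian upper bound is extended to regression and density estimation under geometric $\alpha$-mixing.

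**AMS 2000 subject classifications:** 62G07, 62G08, 62G20.

**Keywords and phrases:** Pointwise mean squared error, Hyperbolic wavelets, Oracle inequality, Cost of adaptation, Strong mixing.

## 1. Introduction

Wavelet thresholding (Donoho and Johnstone, 1994) adapts to unknown smoothness by comparing each empirical coefficient with its noise level. At a fixed point, adaptation costs a logarithmic factor (Lepski, 1990; Brown and Low, 1996), and in dimension one thresholding attains the resulting rates (Cai, 2003). Chesneau and Navarro (2017, Theorem 3.1) turned this into a general theorem in dimension $d$. From moment and deviation bounds on the individual coefficient estimators, they obtain the rate $(\lambda_n^2)^{2\alpha/(2\alpha+2\omega+d)}$, where $\lambda_n$ is the base threshold, $\omega$ the degree of ill-posedness and $\alpha$ the local isotropic smoothness.

Several works go beyond isotropy. Pointwise adaptation over anisotropic classes is studied by Goldenshluger and Lepski (2008), Comte and Lacour (2013), Klutchnikoff (2014) and Rebelles (2015). Hyperbolic wavelets are used under global losses by Neumann (2000) and Autin *et al.* (2015). Cai and Low (2005) develop an adaptation theory for linear functionals in white noise. Closest to our methods are Collier *et al.* (2018) and Xie and Huang (2025), who find adaptive rates for linear functionals of sparse vectors under independent noise. To our knowledge, the best possible pointwise risk had not been determined for an arbitrary profile of wavelet coefficients under dependent noise.

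This paper determines it. Theorem 3.1 bounds the risk of one estimator by an explicit quantity $D_*^2$, without any smoothness class. It covers jointly sub-Gaussian noise and Gaussian noise with unknown correlations, plus a remainder, and it contains the rate of Chesneau and Navarro. Theorem 3.2 gives a matching lower bound for every signal in the sequence models, in the sense described in the abstract. Theorem 3.3 computes the resulting price of adaptation in a hyperbolic basis. It shows that the familiar factor $\ln n$ suffices for all profiles if and only if $d\le2$, and that fixed term-by-term rules are suboptimal as soon as $d\ge2$.

Section 2 describes the bases and Section 3 states the main theorems. Section 4 gives applications. The proofs are in Section 5.

## 2. Multidimensional wavelet bases

Fix $\mathbf x_0\in[0,1]^d$. We work with absolutely convergent expansions
$$f(\mathbf x_0)=\sum_{\ell\ge0}\sum_{i\in I_\ell}\theta_i ,\tag{2.1}$$
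where the *layers* $I_\ell$ are disjoint finite sets whose cardinalities $N_\ell\ge1$ are nondecreasing. Two cases are of interest.

**Isotropic basis.** Let $\Phi_{j_0,\mathbf k}$ and $\Psi_{j,\mathbf k,u}$ form the usual compactly supported wavelet basis of $\mathbb L_2([0,1]^d)$ (Cohen *et al.*, 1993), and let $c_{j_0,\mathbf k}$, $d_{j,\mathbf k,u}$ be the coefficients of $f$. We take $N_\ell=1$ and
$$\theta_0=\sum_{\mathbf k}c_{j_0,\mathbf k}\Phi_{j_0,\mathbf k}(\mathbf x_0),\qquad \theta_\ell=\sum_{\mathbf k,u}d_{j,\mathbf k,u}\Psi_{j,\mathbf k,u}(\mathbf x_0),\quad j=j_0+\ell-1.$$
The class $\Lambda_d^\alpha(\mathbf x_0,M)$ consists of the $f$ with $|d_{j,\mathbf k,u}|\le M2^{-j(d/2+\alpha)}$ whenever $\Psi_{j,\mathbf k,u}(\mathbf x_0)\ne0$.

**Hyperbolic basis.** Let $(\psi_{j,k})$ be such a basis on $[0,1]$, indexed so that level $0$ contains the scaling functions. For $\mathbf j\in\mathbb N^d$, put $|\mathbf j|=j_1+\dots+j_d$ and
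$$K_{\mathbf j}(\mathbf x)=\prod_{v=1}^d\sum_k\psi_{j_v,k}(x_{0,v})\psi_{j_v,k}(x_v),\qquad\theta_{\mathbf j}=\int fK_{\mathbf j}.$$
Here $I_\ell=\{\mathbf j:|\mathbf j|=\ell\}$ and $N_\ell=\binom{\ell+d-1}{d-1}$. The $K_{\mathbf j}$ are pairwise orthogonal, bounded by $C2^{|\mathbf j|}$, and supported on sets of measure at most $C2^{-|\mathbf j|}$.

## 3. Main theorems

Fix $\varepsilon>0$, $q\ge\sqrt2$, $\gamma\ge1$ and an integer $\ell_1\ge0$. The noise level of layer $\ell$ is $\sigma_\ell=\varepsilon q^\ell$. A quantity attached to layer $\ell$ is also indexed by any $i\in I_\ell$; for instance $\sigma_i=\sigma_\ell$.

We observe estimators $\hat\theta_i$ of the $\theta_i$ in the layers $\ell\le\ell_1$. Possibly on an enlarged probability space, we write
$$\hat\theta_i=\theta_i+G_i+\zeta_i,$$
where $G$ satisfies one of the following conditions, the first of which implies the second.

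**(G)** $G$ is centered Gaussian, possibly degenerate, and $\operatorname{Cov}(G)\preceq\operatorname{diag}(\sigma_i^2)$.

**(S)** $E\exp(\sum c_iG_i)\le\exp(\frac12\sum c_i^2\sigma_i^2)$ for all real $(c_i)$.

The law of $G$ is unknown. Nothing is assumed about $\zeta$, which enters the result through
$$\rho=\sum_{\ell\le\ell_1}\sum_{i\in I_\ell}\Big(|\zeta_i|-\frac{\sqrt\gamma\,\sigma_\ell}{N_\ell}\Big)_+ .$$

For a target accuracy $D\ge\varepsilon$, set
$$L=\gamma+\ln\frac D\varepsilon,\qquad a_\ell=\frac{LN_\ell\sigma_\ell^2}{D^2},\qquad y_\ell=\frac{N_\ell\sigma_\ell}{D}.$$
Let $z_\ell=a_\ell$ under (G) and $z_\ell=y_\ell$ under (S). With $\ln_+=\max(\ln,0)$, define the thresholds
$$\tau_\ell(D)=8\sigma_\ell\max\Big\{\frac{L\sigma_\ell}{D},\sqrt{\ln_+z_\ell}\Big\}\mathbf 1_{\{a_\ell>1\}}.\tag{3.1}$$
They are nonincreasing in $D$.

Let $\eta(u,\tau)=\operatorname{sign}(u)(|u|-\tau)_+$ and $D_m=\varepsilon e^m$. Let $m_1$ be the first $m\ge0$ with $a_{\ell_1}\le1$ at $D=D_m$. For $0\le m\le m_1$, put
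$$\hat T_m=\sum_{\ell\le\ell_1}\sum_{i\in I_\ell}\eta\big(\hat\theta_i,\tau_\ell(D_m)\big).$$
Our estimator is
$$\hat f(\mathbf x_0)=\hat T_{\hat m},\qquad\hat m=\min\{m:|\hat T_m-\hat T_k|\le80D_k\text{ for all }m<k\le m_1\}.\tag{3.2}$$
Its risk is governed by
$$D_*(\theta)=\inf\{D\ge\varepsilon:B(D)\le D\},\qquad B(D)=\sum_{\ell\ge0}\sum_{i\in I_\ell}\min\big(|\theta_i|,\tau_\ell(D)\big).$$
Both (3.2) and $D_*$ have a (G) version and an (S) version. For a random variable $X$, we write $\|X\|_p=(E|X|^p)^{1/p}$.

**Theorem 3.1.** *Suppose that (2.1) holds and that $G$ satisfies (G) or (S). Then the corresponding version of (3.2) satisfies*
$$\big\|\hat f(\mathbf x_0)-f(\mathbf x_0)\big\|_2\le340\,D_*(\theta)+10\|\rho\|_2+\sum_{\ell>\ell_1}\sum_{i\in I_\ell}|\theta_i|.$$
*The last sum is at most $D_*(\theta)$ whenever $D_*(\theta)<\sigma_{\ell_1}$.*

**Remark 3.1** (On the construction). The selection rule is that of Lepski (1990). The term $L\sigma_\ell^2/D$ in (3.1) comes from the modulus of continuity of a hyperrectangle (Donoho and Liu, 1991). The term $\sqrt{\ln_+a_\ell}$ and the switch to a linear estimator are modeled on the thresholds for sparse vectors of Collier *et al.* (2018) and Xie and Huang (2025). Our contribution is to show that their combination is optimal for every profile, without independence. The constants are not optimized.

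For the lower bounds we use *sequence models*: $\gamma=1$, $\zeta=0$, and $\theta+G$ is observed in all layers. Besides (G) and (S), we consider two noise classes.

**(W)** The $G_i$ are independent $\mathcal N(0,s_i^2)$, with given $s_i\in[c_1\sigma_i,\sigma_i]$ and $c_1\in(0,1]$ fixed.

**(M)** $Ee^{cG_i}\le e^{c^2\sigma_i^2/2}$ for each $i$ and each real $c$, with arbitrary dependence.

Class (M) constrains one term at a time, as do the assumptions of Chesneau and Navarro. Class (W) arises from Gaussian white noise of level $n^{-1/2}$ in the hyperbolic basis, with $\varepsilon\asymp n^{-1/2}$ and $q=\sqrt2$, provided that $\int K_{\mathbf j}^2\ge c2^{|\mathbf j|}$. This holds at every point for the Haar basis. Indeed, the $\hat\theta_{\mathbf j}$ are sufficient when $f$ lies in the span of the $K_{\mathbf j}$.

For an estimator $\tilde T$, let $R(\tilde T,\theta)$ be the supremum of $E(\tilde T-\sum\theta_i)^2$ over the noise class. Let $\mathcal O(\theta)$ be the set of sequences obtained from $\theta$ by decreasing absolute values and permuting entries within layers. Note that $D_*\le D_*(\theta)$ on $\mathcal O(\theta)$, and that $D_*(0)=\varepsilon$.

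**Theorem 3.2.** *Consider the sequence model with class (W) and the (G) version of $D_*$, or with class (S) and the (S) version. Let $\delta\in(0,1]$. There are $c,C>0$, depending only on $\delta$ and $c_1$, such that for every summable $\theta$ with $D_*=D_*(\theta)\ge C\varepsilon$ and every estimator $\tilde T$,*
$$R(\tilde T,0)\le D_*^2(\varepsilon/D_*)^\delta\quad\Longrightarrow\quad\sup_{\theta'\in\mathcal O(\theta)}R(\tilde T,\theta')\ge cD_*^2 .$$

We next compare with an oracle that knows the profile $(|\theta_i|)$. Put
$$r(\theta)^2=\varepsilon^2+\inf_{S\text{ finite}}\Big\{\Big(\sum_{i\notin S}|\theta_i|\Big)^2+\sum_{i\in S}\sigma_i^2\Big\}.$$
The *price of adaptation* of a noise class is
$$\Pi=\inf_{\tilde T}\ \sup_{\theta:\,r(\theta)\le1}\frac{R(\tilde T,\theta)}{r(\theta)^2}.$$

**Theorem 3.3.** *Consider the sequence model with hyperbolic layers. Let $\Gamma=\ln(1/\varepsilon)$, and let $\varepsilon\to0$ with $d,q,c_1$ fixed. Then $\Pi$ has the following exact order.*

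| Noise class | $d\le2$ | $d\ge3$ |
|---|---|---|
| (W) or (G) | $\Gamma$ | $\Gamma^{d/2}$ |
| (S) | $\Gamma$ | $\Gamma^{d/2}(\ln\Gamma)^{1/2}$ |
| (M) | $\Gamma^d$ | $\Gamma^d$ |

*The first two rows are attained by (3.2) with $\sigma_{\ell_1}\ge1$. If the infimum is restricted to finite sums $\sum_ig_i(\hat\theta_i)$ with nonrandom functions $g_i$, the order is $\Gamma^d$ even under (W).*

Thus, for $d\ge2$, both the joint assumption on the noise and the use of a non-separable rule are needed to do better than $\Gamma^d$. Cai (2008) found a related limitation of separable rules under a global loss. The gap between (G) and (S) parallels the effect of asymmetric noise observed by Xie and Huang (2025).

**Remark 3.2** (On the oracle). Under (W), the infimum in $r(\theta)^2$ has the order of the minimax risk over the hyperrectangle $\{\theta':|\theta'_i|\le|\theta_i|\}$. This is classical. The estimator $\sum_S\hat\theta_i$ gives the upper bound. Conversely, choose $D$ so that the numbers $h_i=\min(|\theta_i|,\sigma_i^2/D)$ sum to $D$. Then $\sum h_i^2/\sigma_i^2\le1$, so testing $0$ against $h$ gives the lower bound $cD^2$. The set $S=\{i:h_i<|\theta_i|\}$ shows that the infimum is at most $2D^2$.

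## 4. Applications of Theorem 3.1

### 4.1. The setting of Chesneau and Navarro

**Assumptions.** Take the isotropic basis and $\omega,\nu,\varrho\ge0$, with $2^{j_0(d+2\omega)}\asymp(\ln n)^\nu$ and $2^{j_1(d+2\omega)}\asymp\lambda_n^{-2}(\ln n)^{-\varrho}$. Suppose that:

(a) $E(\hat c_{j_0,\mathbf k}-c_{j_0,\mathbf k})^2\le C2^{2\omega j_0}\lambda_n^2$;

(b) $E(\hat d_{j,\mathbf k,u}-d_{j,\mathbf k,u})^4\,P(|\hat d_{j,\mathbf k,u}-d_{j,\mathbf k,u}|\ge\frac\kappa22^{\omega j}\lambda_n)\le C2^{4\omega j}\lambda_n^8$ for $j_0\le j\le j_1$;

(c) $(\ln n)^{\max(\nu,\varrho)}\lambda_n^s\to0$ for every $s>0$.

**Wavelet estimator.** Use the (G) version of (3.2) with the plug-in estimators $\hat\theta_\ell$ and
$$q=2^{d/2+\omega},\quad\gamma=\ln(1/\lambda_n),\quad\varepsilon=C_1\kappa\lambda_nq^{j_0}/\sqrt\gamma,\quad\ell_1=j_1-j_0+1,$$
where $C_1$ satisfies $\sum_{\mathbf k,u}|\Psi_{j,\mathbf k,u}(\mathbf x_0)|\le C_12^{jd/2}$ for all $j$.

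**Proposition 4.1.** *Under (a)–(c), if $f\in\Lambda_d^\alpha(\mathbf x_0,M)$ with $\alpha>0$, then for $n$ large enough*
$$E(\hat f(\mathbf x_0)-f(\mathbf x_0))^2\le C(\lambda_n^2)^{2\alpha/(2\alpha+2\omega+d)}.$$

The original statement also admits $\alpha=0$, but its proof needs $\alpha>0$ in order to sum $2^{-j\alpha}$.

### 4.2. Regression and density estimation in a dependent setting

**Model.** We observe $n$ consecutive terms of a strictly stationary process $(\mathbf X_t,Y_t)$ in $[0,1]^d\times\mathbb R$, where $\mathbf X_1$ has density $p$. The target is $f(\mathbf x)=p(\mathbf x)E(Y_1\mid\mathbf X_1=\mathbf x)$. This covers density estimation ($Y_t=1$) and regression with uniform design.

**Assumptions.** For a known constant $A$:

(A1) $p\le A$, $E(Y_1^2\mid\mathbf X_1)\le A$ and $Ee^{|Y_1|/A}\le2$.

(A2) For every $m\ge1$, $(\mathbf X_0,\mathbf X_m)$ has a density bounded by $A$.

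(A3) The strong mixing coefficients satisfy $\alpha_m\le Ae^{-m/A}$.

These follow from the assumptions of Chesneau and Navarro (2017, Section 4.1).

**Wavelet estimator.** Use the hyperbolic basis and the (G) version of (3.2), with
$$\hat\theta_{\mathbf j}=\frac1n\sum_{t=1}^nY_tK_{\mathbf j}(\mathbf X_t),\quad q=\sqrt2,\quad\gamma=1,\quad\varepsilon=\frac{C_0}{\sqrt n},\quad2^{\ell_1}\le\frac n{(\ln n)^\varrho}<2^{\ell_1+1}.$$
Here $C_0$ and $\varrho$ are large enough constants, depending only on $A$, $d$ and the basis.

**Proposition 4.2.** *Suppose that (A1)–(A3) and (2.1) hold. For $n$ large enough, uniformly in the law of the process,*
$$E(\hat f(\mathbf x_0)-f(\mathbf x_0))^2\le CD_*(\theta)^2\qquad\text{whenever }D_*(\theta)<\sigma_{\ell_1}.$$
*In particular, the risk is at most $C(\ln n)^{\max(1,d/2)}r(\theta)^2$ whenever $r(\theta)\le(\ln n)^{-\varrho-d}$.*

We prove no lower bound in this model beyond those of Section 3, which concern the sequence models.

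### 4.3. Two smoothness scales

**Proposition 4.3.** *Take hyperbolic layers, $q=\sqrt2$, $\gamma=1$, $\varepsilon\asymp n^{-1/2}$ and either version of $D_*$. For $n$ large enough, the following hold.*

*(i) If $|\theta_{\mathbf j}|\le M2^{-\max_v\alpha_vj_v}$ with all $\alpha_v>0$, and $1/\bar\alpha=\sum_v1/\alpha_v$, then $D_*^2\le C(\ln n/n)^{2\bar\alpha/(2\bar\alpha+1)}$.*

*(ii) If $|\theta_{\mathbf j}|\le M2^{-\alpha|\mathbf j|}$ with $\alpha>0$, then $D_*^2\le Cn^{-2\alpha/(2\alpha+1)}(\ln n)^{2(d\alpha+d-1)/(2\alpha+1)}$. This order is exact when $|\theta_{\mathbf j}|=M2^{-\alpha|\mathbf j|}$.*

The first rate is the known adaptive rate for anisotropic Hölder smoothness (Klutchnikoff, 2014). The second corresponds to dominating mixed smoothness. The same estimator attains both.

## 5. Proofs

The letters $c,C$ denote positive constants that may change from line to line. For a fixed $D$, we write $t=L/D$ and $\tau_\ell=\tau_\ell(D)$. Since $a_{\ell+1}\ge2a_\ell$,
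$$\sum_{a_\ell\le1}a_\ell\le2,\qquad\sum_{a_\ell>1}\frac1{a_\ell}\le2.\tag{5.1}$$
We also have
$$t^2N_\ell\sigma_\ell^2=La_\ell,\qquad N_\ell=Ly_\ell^2/a_\ell,\qquad a_\ell=t\sigma_\ell y_\ell .$$

If $|\xi|\le\tau$, then $\eta(\theta+\xi,\tau)$ lies between $0$ and $\theta$, and within $2\tau$ of $\theta$. As $\eta(\cdot,\tau)$ is 1-Lipschitz, for all $\xi$,
$$|\eta(\theta+\xi,\tau)-\theta|\le\min(|\theta|,2\tau)+(|\xi|-\tau)_+.\tag{5.2}$$

In the next two lemmas, $J$ is a finite union of layers with $a_\ell>1$, and $g_i=G_i/\sigma_i$. The variables $Z,Z_i$ are independent standard normal, independent of $G$.

**Lemma 5.1.** *Suppose that (S) holds and that $\tau_i\ge8\sigma_i\max\{t\sigma_i,\sqrt{\ln_+y_i}\}$ on $J$. Then $V=\sum_J(|G_i|-\tau_i/2)_+$ satisfies $Ee^{2tV}\le e^{3L}$.*

*Proof.* For $S\subset J$,
$$E\exp\Big(\tfrac14\sum_Sg_i^2\Big)=E\exp\Big(\sum_Sg_iZ_i/\sqrt2\Big)\le E\exp\Big(\tfrac14\sum_SZ_i^2\Big)=2^{|S|/2}.$$
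Put $u_i=\tau_i/(2\sigma_i)\ge4t\sigma_i$. Since $(|g|-u)_+\le(g^2-u^2)_+/(2u)$, we have $2tV\le\frac14\sum_J(g_i^2-u_i^2)_+$. Bounding the maximum over subsets by their sum gives
$$Ee^{2tV}\le\sum_{S\subset J}E\exp\Big(\tfrac14\sum_S(g_i^2-u_i^2)\Big)\le\prod_J\big(1+\sqrt2e^{-u_i^2/4}\big).$$
Finally, $N_\ell e^{-u_\ell^2/4}\le N_\ell\min(1,y_\ell^{-4})\le L/a_\ell$, and (5.1) completes the proof. □

**Lemma 5.2.** *Suppose that (G) holds, with the (G) version of (3.1). Put $F=\sum_J(\eta(\theta_i+G_i,\tau_i)-\theta_i)$ and $B_J=\sum_J\min(|\theta_i|,\tau_i)$. Then*
$$Ee^{t|F|}\le2\exp(\tfrac32tB_J+16L).$$

*Proof.* By symmetry of $G_i$, the map $\theta\mapsto E\eta(\theta+G_i,\tau_i)$ is odd, nondecreasing and 1-Lipschitz. It is also within $\tau_i$ of the identity. Hence $|EF|\le B_J$.

The Maurey–Pisier inequality (Pisier, 1986) states that $Ee^{\varphi-E\varphi}\le E\exp(\frac{\pi^2}8|\nabla\varphi|^2)$ for a Lipschitz function $\varphi$ of a standard Gaussian vector. Together with (G), it gives
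$$Ee^{\pm t(F-EF)}\le E\exp\Big(\sum_Jb_i\mathbf 1_{\{|\theta_i+G_i|>\tau_i\}}\Big),\qquad b_i=2t^2\sigma_i^2.$$
Put $u_i=\tau_i/(4\sigma_i)$, so that $b_i\le u_i^2/2$ and $e^{-u_i^2/2}\le a_i^{-2}$. The indicator is at most $\mathbf 1_{\{|\theta_i|>\tau_i/2\}}+H_i(g_i)$, where
$$H_i\equiv1\ \text{ if }u_i\le1,\qquad H_i(g)=(|g|-u_i)_+/u_i\ \text{ if }u_i>1.$$
Since $b_i\le t\tau_i/4$, the first indicators contribute at most $tB_J/2$ to the exponent.

The function $\exp(\sum b_iH_i(g_i))$ is convex in $g$. Moreover, $(Z_i)$ has the law of $g$ plus an independent centered Gaussian vector. By Jensen's inequality, the expectation of this function is therefore at most $\prod_JEe^{b_iH_i(Z)}$.

Let $\phi$ be the normal density. For $u>1$ and $s=b/u\le u/2$,
$$Ee^{s(|Z|-u)_+}-1\le2\phi(u)\int_0^\infty sxe^{-(u-s)x}\,dx\le4be^{-u^2/2}.$$
For $u\le1$, we have $b\le4be^{-u^2/2}$. So the logarithm of the product is at most $\sum_\ell8t^2N_\ell\sigma_\ell^2a_\ell^{-2}\le16L$, by (5.1). □

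**Proof of Theorem 3.1.** Let $T_1$ and $B_1(D)$ be the sums defining $f(\mathbf x_0)$ and $B(D)$, restricted to $\ell\le\ell_1$.

*Bound for a fixed $D=D_m$.* Clip each $\zeta_i$ to $[-\sqrt\gamma\sigma_i/N_i,\sqrt\gamma\sigma_i/N_i]$. By the Lipschitz property, this changes $\hat T_m$ by at most $\rho$.

Call a layer *low* if $\sigma_\ell\sqrt L\le D$, and *high* otherwise. Deleting the clipped $\zeta_i$ on the low layers changes $\hat T_m$ by at most $\sqrt\gamma\sum_{\rm low}\sigma_\ell\le3.5D$. On a high layer we have $a_\ell>1$, $a_\ell\ge y_\ell$ and $\tau_\ell\ge8\sigma_\ell\sqrt L$. In particular, the clipped $\zeta_i$ is at most $\tau_i/2$ in absolute value there.

Split the layers $\ell\le\ell_1$ into three groups:

- $J_0$ consists of the layers with $a_\ell\le1$. They are low, and contribute the error $F_0=\sum_{J_0}G_i$. By (5.1), $Ee^{t|F_0|}\le2e^L$.
- $J_1$ consists of the other low layers under (G), and is empty under (S). It contributes the error $F$ of Lemma 5.2.
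- $J_2$ consists of the remaining layers. By (5.2), it contributes at most $2B_{J_2}+V$. Lemma 5.1 applies and gives $Ee^{tV}\le e^{3L/2}$.

If a random variable $W$ satisfies $Ee^{tW}\le2e^{tw}$, then $P(W>w+4D+x)\le2e^{-4L-tx}$. Hence $\|(W-w-4D)_+\|_2\le2De^{-2L}$. Applying this to $|F_0|$, $|F|$ and $V$ yields
$$|\hat T_m-T_1|\le2B_1(D_m)+34D_m+\rho+X_m,$$
where $X_m\ge0$ and $\|X_m\|_2\le6D_me^{-2(m+1)}$.

*Bound for the selected index.* Put $\Delta=\rho+\sum_mX_m$, so that $\|\Delta\|_2\le\|\rho\|_2+2\varepsilon$. Let $m_*$ be the first $m$ with $B_1(D_m)\le D_m$. Then $m_*\le m_1$ and $D_{m_*}\le eD_*$. As $B_1$ is nonincreasing,
$$|\hat T_m-T_1|\le36D_m+\Delta\qquad(m_*\le m\le m_1).$$
If $\hat m\le m_*$, then (3.2) gives $|\hat T_{\hat m}-T_1|\le116D_{m_*}+\Delta$.

If $\hat m>m_*$, the index $\hat m-1\ge m_*$ was rejected. So for some $k\ge\hat m$,
$$80D_k<|\hat T_{\hat m-1}-\hat T_k|\le72D_k+2\Delta.$$
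Then $D_{\hat m}\le\Delta/4$, and $|\hat T_{\hat m}-T_1|\le10\Delta$. Since $\varepsilon\le D_*$, the two cases give $\|\hat T_{\hat m}-T_1\|_2\le340D_*+10\|\rho\|_2$.

*Bound for the tail.* Let $D_*<D<\sigma_{\ell_1}$. For $\ell>\ell_1$ we have $\tau_\ell(D)>D\ge B(D)$. This forces $\min(|\theta_i|,\tau_\ell)=|\theta_i|$ on these layers, so the tail is at most $D$. Let $D\downarrow D_*$. □

**Lemma 5.3.** *Let $W$ be a bounded random vector with $Ee^{\langle c,W\rangle}\le e^{|c|^2/2+A}$ for all $c$. Independently of $W$, let $W'$ be $W$ or $-W$ with probability $e^{-A}/8$ each, and $0$ otherwise. Then $Ee^{\langle c,W'\rangle}\le e^{|c|^2/2}$ for all $c$.*

*Proof.* The expectation equals $1+\frac14e^{-A}E(\cosh\langle c,W\rangle-1)$. For $|c|\ge1$, it is at most $1+\frac14e^{|c|^2/2}\le e^{|c|^2/2}$. For $|c|<1$, the inequality $\cosh(\lambda x)-1\le\lambda^2(\cosh x-1)$, valid for $|\lambda|\le1$, bounds it by $1+\frac14e^{1/2}|c|^2\le e^{|c|^2/2}$. □

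**Proof of Theorem 3.2.** We use a mixture form of the constrained risk argument of Brown and Low (1996). Set $c_1=1$ under (S), and put $c_0=c_1\sqrt\delta/16$.

Take $D=D_*/2\ge\varepsilon$, so that $B(D)>D$. Choose a finitely supported $h$ with
$$0\le h_i\le c_0\min(|\theta_i|,\tau_i),\qquad\sum h_i=c_0D.$$
Only layers with $a_\ell>1$ carry mass. Let $h^\pi\in\mathcal O(\theta)$ be obtained by independent uniform permutations within these layers. Put
$$w_i=\frac{h_i}{\sigma_i},\qquad H_\ell=\sum_{I_\ell}h_i,\qquad\mu_\ell=\frac{H_\ell}{N_\ell\sigma_\ell}.$$
Then
$$\sum_\ell a_\ell N_\ell\mu_\ell^2=L\sum_\ell(H_\ell/D)^2\le c_0^2L.\tag{5.3}$$

Say that a layer has *type 1* if the first term attains the maximum in (3.1), and *type 2* otherwise. On type 1 layers $w_i^2\le8c_0th_i$, so
$$\sum_{\text{type 1}}w_i^2\le8c_0^2L.\tag{5.4}$$
On a type 2 layer, $w_i\le\bar w_\ell:=8c_0\sqrt{\ln z_\ell}$.

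The entries of a uniformly permuted vector are negatively associated (Joag-Dev and Proschan, 1983). Therefore, for $x_i\ge0$,
$$E\exp\Big(\sum_{i\in I_\ell}x_iw_{\pi(i)}\Big)\le\prod_{i\in I_\ell}\frac1{N_\ell}\sum_{k\in I_\ell}e^{x_iw_k}.\tag{5.5}$$

*Class (W).* Let $Q$ be the likelihood ratio of the mixture over $\pi$ with respect to $\theta=0$. Then
$$E_0Q^2\le E\exp\Big(c_1^{-2}\sum_iw_iw_{\pi(i)}\Big).$$
On type 1 layers, use the Cauchy–Schwarz inequality and (5.4). On a type 2 layer, $c_1^{-2}w_iw_k\le\ln a_\ell$. Hence (5.5) and $e^x-1\le xe^x$ bound its factor by $\exp(c_1^{-2}a_\ell N_\ell\mu_\ell^2)$. By (5.3), $E_0Q^2\le\exp(9c_0^2L/c_1^2)$. The mean $\bar T=E_0(Q\tilde T)$ of $\tilde T$ under the mixture thus satisfies
$$|\bar T|\le3\exp(5c_0^2L/c_1^2)\,R(\tilde T,0)^{1/2}.\tag{5.6}$$

*Class (S).* On a type 2 layer we have $\mu\le\bar w$, $\mu\le c_0/y$ and $\bar w^2\le\frac14\ln y$. For $x\ge0$, convexity gives
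$$\ln\Big(\frac1N\sum_ke^{xw_k}\Big)\le\ln\Big(1+\frac\mu{\bar w}(e^{x\bar w}-1)\Big).$$
The right side is at most $x^2/2+2\mu^2$, as three cases show:

- If $x\bar w\le1$, it is at most $2\mu x$.
- If $x\ge2\bar w$, it is at most $x\bar w\le x^2/2$.
- Otherwise, it is at most $(\mu/\bar w)e^{2\bar w^2}\le x^2\mu\bar w\sqrt y\le c_0x^2$.

On type 1 layers, use $xw\le(x^2+w^2)/2$. Since $w\ge0$, it follows from (5.3)–(5.5) that for every real vector $c$,
$$Ee^{\langle c,w^\pi\rangle}\le e^{|c|^2/2+A},\qquad A=6c_0^2L.$$
By Lemma 5.3, class (S) contains the noise that equals $\pm h^\pi$ with probability $e^{-A}/8$ each and vanishes otherwise. Using this noise at $\theta=0$ gives
$$R(\tilde T,0)\ge\tfrac18e^{-A}E\,\tilde T(h^\pi)^2.$$
At the signal $h^\pi$, use the noise $G=0$. Then $\bar T=E\,\tilde T(h^\pi)$ again satisfies (5.6).

*Conclusion.* We have $5c_0^2/c_1^2\le\delta/4$ and $e^L\le2D_*/\varepsilon$. By (5.6) and the hypothesis, $|\bar T|\le4D_*(\varepsilon/D_*)^{\delta/4}$. This is at most $c_0D/2$ when $D_*/\varepsilon$ is large enough. Every $h^\pi$ has sum $c_0D$, so the average risk over $\pi$ is at least $c_0^2D^2/4$. □

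**Proof of Theorem 3.3.** Let $P$ denote the relevant entry of the first two rows. If $r=r(\theta)\le1$, choose $S$ with
$$\Big(\sum_{i\notin S}|\theta_i|\Big)^2+\sum_S\sigma_i^2\le r^2.$$
On $S$ we have $\sigma_i\le1$ and $N_i\le C\Gamma^{d-1}$.

*Upper bounds for (G) and (S).* Take $D=\kappa\sqrt P\,r$ with $\kappa\ge1$ fixed. Then $L\le2\Gamma$ for small $\varepsilon$. If $a_\ell>1$, then
$$\ln a_\ell\le a_\ell,\qquad\ln_+y_\ell\le a_\ell\big(1+\ln_+(N_\ell/L)\big).$$
The function $L(1+\ln_+(N/L))$ is nondecreasing in $L$ and in $N$. Hence $\tau_i\le CP\sigma_i^2/D$ on $S$, and $B(D)\le r+CPr^2/D$. This is at most $D$ for $\kappa$ large, so
$$D_*(\theta)^2\le CP\,r(\theta)^2.\tag{5.7}$$
When $\sigma_{\ell_1}\ge1$, the tail in Theorem 3.1 is at most $r$. The upper bounds follow.

*Upper bound for (M) and for separable rules.* Let $\ell_1$ be the first $\ell$ with $\sigma_\ell\ge1$, and use $\sum_{\ell\le\ell_1}\sum_{I_\ell}\eta(\hat\theta_i,3\sigma_\ell\sqrt\Gamma)$. Under (M),
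$$\|(|G_i|-3\sigma_i\sqrt\Gamma)_+\|_2\le2\sigma_i\varepsilon^{9/4}.$$
By (5.2), the root risk is at most $\varepsilon+r+6\sqrt\Gamma\sum_S\sigma_i$ for small $\varepsilon$. Moreover,
$$\sum_S\sigma_i\le\sum_\ell\min(N_{\ell_1}\sigma_\ell,r^2/\sigma_\ell)\le C\sqrt{N_{\ell_1}}\,r.$$
The risk is therefore at most $C\Gamma^dr^2$.

*Lower bounds.* We may assume $R(\tilde T,0)\le\Gamma^{d+1}\varepsilon^2$, since otherwise $\theta=0$ already gives the result. Fix a layer $\ell$ with $\sigma_\ell\asymp\sqrt\varepsilon$, so that $N_\ell\asymp\Gamma^{d-1}$.

For (W) and (S), choose $D$ with $a_\ell=e$. Then $L\asymp\Gamma$ and $D/\sigma_\ell\asymp\Gamma^{d/2}$. Put
$$s=N_\ell\ \text{ if }d\le2,\qquad s=\Big\lceil\frac D{\sigma_\ell\sqrt{\ln z_\ell}}\Big\rceil\ \text{ if }d\ge3.$$
For $d\ge3$ and small $\varepsilon$, we have $s\le N_\ell$. Also $\ln z_\ell=1$ in the (G) version, and $\ln z_\ell\asymp\ln\Gamma$ in the (S) version.

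Let $\theta$ have $s$ entries equal to $\tau_\ell(D)$ in layer $\ell$, and no other nonzero entry. Then $B(D)=s\tau_\ell\ge8D$, so $D_*\ge D$. On $\mathcal O(\theta)$ we have $r^2\le2s\sigma_\ell^2\le1$. Theorem 3.2 applies with $\delta=1$, and gives a ratio of at least $cD^2/(s\sigma_\ell^2)\asymp P$.

For (M) and for separable rules, let $h$ equal $\mu\sigma_\ell$ on all of $I_\ell$ and vanish elsewhere, with $\mu^2=c_1^2\Gamma/2$. Then $r(h)^2\le2N_\ell\sigma_\ell^2$.

Under (M), apply Lemma 5.3 to each coordinate with $A=\Gamma/4$. It shows that the noise equal to $\pm h$ with probability $\varepsilon^{1/4}/8$ each, and to $0$ otherwise, belongs to (M). Hence $E\,\tilde T(h)^2\le8\varepsilon^{-1/4}R(\tilde T,0)=o(\sigma_\ell^2)$. At the signal $h$ we use $G=0$.

For a separable rule under (W), independence gives $\sum_i\operatorname{Var}_0g_i(\hat\theta_i)\le R(\tilde T,0)$. By the Cauchy–Schwarz inequality, the mean of $g_i(\hat\theta_i)$, $i\in I_\ell$, changes by at most $\varepsilon^{-1/4}(\operatorname{Var}_0g_i(\hat\theta_i))^{1/2}$ between the signals $0$ and $h$. Thus
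$$|E_h\tilde T|\le(1+\varepsilon^{-1/4}\sqrt{N_\ell})\,R(\tilde T,0)^{1/2}=o(\sigma_\ell).$$

In both cases the risk at $h$ is at least $c(N_\ell\mu\sigma_\ell)^2$. The ratio is then at least $cN_\ell\mu^2\asymp\Gamma^d$. □

**Proof of Proposition 4.1.** Take $G=0$, and put $\psi_n=\lambda_n^{2\alpha/(2\alpha+2\omega+d)}$. For $\ell\ge1$ and $j=j_0+\ell-1$, the $\ell$-th term of $\rho$ is at most
$$\sum_{\mathbf k,u}|\hat d_{j,\mathbf k,u}-d_{j,\mathbf k,u}|\,\mathbf 1_{\{|\hat d_{j,\mathbf k,u}-d_{j,\mathbf k,u}|\ge\kappa2^{\omega j}\lambda_n/2\}}|\Psi_{j,\mathbf k,u}(\mathbf x_0)|.$$
By (b) and the Cauchy–Schwarz inequality, its $L_2$ norm is at most $Cq^j\lambda_n^2$. With (a) and (c), this gives
$$\|\rho\|_2\le C\lambda_nq^{j_0}+C\lambda_n^2q^{j_1}=o(\psi_n).$$
The tail is at most $C2^{-j_1\alpha}=o(\psi_n)$, again by (c).

Let $D$ be a fixed multiple of $\psi_n$. For large $n$, we have $D\ge\varepsilon$ and $L\le3\gamma$. Since $N_\ell=1$, we also have $\tau_\ell\le8L\sigma_\ell^2/D$. Therefore
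$$B(D)\le\frac{C\lambda_n^2q^{2j_0}}D+C\sum_{j\ge j_0}\min\Big(2^{-j\alpha},\frac{\lambda_n^2q^{2j}}D\Big)\le C\Big(\psi_n+\frac{\psi_n^2}D\Big),$$
where the sum is split at $2^{-j\alpha}\asymp\psi_n$. Hence $D_*\le C\psi_n$, and Theorem 3.1 applies. □

**Proof of Proposition 4.2.** By Theorem 3.1 and (5.7), it suffices to construct $G$ satisfying (G) with $\|\rho\|_2\le\varepsilon$. In this proof, put $\Gamma=\lceil\ln n\rceil$, and let $N\le(2\Gamma)^d$ be the number of $\mathbf j$ with $|\mathbf j|\le\ell_1$. Call an event *negligible* if its probability is at most $Ce^{-c\Gamma^2}$.

*Truncation.* Let $U_t\in\mathbb R^N$ be the centered version of
$$\big(2^{-|\mathbf j|/2}\,Y_t\mathbf 1_{\{|Y_t|\le\Gamma^2\}}K_{\mathbf j}(\mathbf X_t)\big)_{|\mathbf j|\le\ell_1}.$$
By (A1), outside a negligible event,
$$\frac{\hat\theta_{\mathbf j}-\theta_{\mathbf j}}{\sigma_{|\mathbf j|}}=\frac1{C_0\sqrt n}\sum_{t=1}^nU_{t,\mathbf j}+O(1/n).$$

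*Covariances.* Orthogonality of the $K_{\mathbf j}$ and (A1) give $\operatorname{Cov}(U_t)\preceq C\,\mathrm{Id}$. Let $m\ge1$ and $s=|\mathbf j|+|\mathbf j'|$. By (A2), both kernels are nonzero with probability at most $C2^{-s}$. Hölder's inequality with exponents $4$ and $4/3$ then gives
$$|\operatorname{Cov}(U_{0,\mathbf j},U_{m,\mathbf j'})|\le C2^{-s/4}.$$
Davydov's inequality, $|\operatorname{Cov}(U,U')|\le C\alpha_m^{1/2}\|U\|_4\|U'\|_4$ (Doukhan, 1994), bounds the same quantity by $C\alpha_m^{1/2}2^{s/2}$. A weighted geometric mean of the two bounds is $C\alpha_m^{1/8}2^{-s/16}$.

The lag-$m$ covariance matrix therefore has Hilbert–Schmidt norm at most $C\alpha_m^{1/8}$. By (A3), a sum of $k$ consecutive $U_t$ has covariance at most $C_0^2k\,\mathrm{Id}$ when $C_0$ is large enough.

*Independent blocks.* Divide time into alternating long and short blocks, of lengths $k_1=N^3\Gamma^6$ and $k_2=N\Gamma^2$, and a leftover of length less than $k_1+k_2$. Each block sum, and the leftover, has Euclidean norm at most
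$$b=Ck_1\Gamma^2\sqrt N\,2^{\ell_1/2}.$$
Choose $\varrho$ so large that $N^3\Gamma^3b\le\sqrt n$ for large $n$.

Round each block sum to the grid $n^{-2}\mathbb Z^N$. The rounded sum takes at most $n^{3N}$ values. For a variable with $M$ values, the $\beta$-mixing coefficient with any $\sigma$-field is at most $M$ times the $\alpha$-mixing coefficient. So the $\beta$-coefficient between a rounded block sum and the earlier blocks of the same kind is at most $n^{3N}Ae^{-k_2/A}\le e^{-c\Gamma^2}$.

Berbee's lemma (Berbee, 1979) provides a copy of a variable that is independent of a given $\sigma$-field and differs from the variable with probability at most $\beta$. Apply it successively to the rounded long sums, and separately to the rounded short sums. Then undo the rounding by drawing independently from the conditional laws. For each kind of block, we obtain independent copies of the block sums. Outside a negligible event, they are within $n^{-2}$ of the originals in every coordinate.

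*Gaussian coupling.* We use the theorem of Zaitsev (1987), in the form stated by Berthet and Mason (2006). For every $x>0$, a sum of independent centered vectors in $\mathbb R^N$, of norm at most $b$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $x$ with probability at most $CN^2\exp(-cx/(N^2b))$.

Apply this to the long blocks with $x=N^2b\Gamma^2$. It gives a Gaussian vector $Z'$ with covariance at most $C_0^2n\,\mathrm{Id}$. By Bernstein's inequality, every coordinate of the sum of the short blocks is at most $C(\Gamma\sqrt{nk_2/k_1}+b\Gamma^2)$ in absolute value, outside a negligible event.

The vector $G_{\mathbf j}=2^{|\mathbf j|/2}Z'_{\mathbf j}/n$ satisfies (G). Outside a negligible event,
$$\max_{\mathbf j}\frac{|\zeta_{\mathbf j}|}{\sigma_{|\mathbf j|}}\le C\Big(\Gamma\sqrt{\frac{k_2}{k_1}}+\frac{N^2b\Gamma^2}{\sqrt n}+\frac1n\Big)\le\frac C{N\Gamma}\le\frac1N,$$
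and so $\rho=0$. Since $\|\rho\|_4\le n^C$, the Cauchy–Schwarz inequality gives $\|\rho\|_2\le\varepsilon$ for large $n$. □

**Proof of Proposition 4.3.** In each part, let $\psi$ be the square root of the stated rate and $D=\kappa\psi$, with $\kappa$ fixed. Then $L\asymp\ln n$.

(i) Write $\psi=2^{-h}$ and $\lambda_{\mathbf j}=\sigma_{|\mathbf j|}\sqrt{\ln n}$. For each $\mathbf j$, put $m=\max_v\alpha_vj_v$ and $s=\sum_v(m/\alpha_v-j_v)\ge0$. Then
$$\min(|\theta_{\mathbf j}|,\lambda_{\mathbf j})\le C\psi\min\big(2^{h-m},2^{(m-h)/(2\bar\alpha)-s/2}\big)\le C\psi\,2^{-c(|m-h|+s)}.$$
Since $|j_v-h/\alpha_v|\le s+|m-h|/\alpha_v$, the sum $\Sigma$ of these minima is at most $C\psi$.

On layers with $\sigma_\ell\sqrt L\le D$, we have $z_\ell\le N_\ell$, and hence $\tau_\ell\le C\lambda_{\mathbf j}$. On the other layers, $\lambda_{\mathbf j}\ge cD>\Sigma$ for large $\kappa$, so the minimum equals $|\theta_{\mathbf j}|$. Thus $B(D)\le C\Sigma\le D$ for large $\kappa$.

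(ii) The first layer with $a_\ell>1$ satisfies $2^\ell\asymp nD^2/(\ln n)^d$. Hence
$$\sum_{k\ge\ell}N_k2^{-\alpha k}\asymp N_\ell2^{-\alpha\ell}\asymp\kappa^{-2\alpha}\psi.$$
The earlier thresholds vanish, so $B(D)\le D$ for large $\kappa$. In the case of equality, $N_\ell\tau_\ell\ge8D$ gives $B(D)\ge\min(c\kappa^{-2\alpha}\psi,8D)$. This exceeds $D$ for small $\kappa$. □
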